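# What Makes a Data Generator Good for Adversarial Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2022) split the excess adversarial risk of a linear model trained on generated data into a label cost and a generator cost. We ask which divergence the generator cost is when the model is unrestricted, and show that it is the score matching loss of the generator. For a small attack strength $\epsilon$, we derive the label cost, the generator cost and their cross term exactly. In the worst case over classification tasks, the generator cost is asymptotically $\epsilon^2/2$ times the Fisher divergence. For an $\mathcal L_2$ attack of any strength, it is at most $3.16$ times the score error integrated over noise variances below $\epsilon^2$. This bound needs no smoothness and holds in every dimension, for any number of classes. We also show that the high-noise errors of a diffusion sampler are damped in the final robust error.

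## 1 Introduction

Many of the most robust classifiers are trained on generated inputs with pseudolabels, and the choice of generator matters. In Gowal et al. (2021), StyleGAN2 has a better FID than the diffusion model DDPM (2.57 against 3.15), yet yields a lower robust accuracy on CIFAR-10 (58.17% against 60.73%).

Xing et al. (2022) call the part of the excess risk caused by the generator the *generator cost*. For linear models, they bound its bias component by a maximum mean discrepancy (MMD). For an unrestricted model, this cost has a special status. With correct labels and unlimited samples, clean training recovers the Bayes rule from every generator that covers the data. Any generator cost is therefore created by the attack, which leads to

*Q1: Which divergence between the real and generated inputs does adversarial training pay for?*

Generators are themselves trained by minimizing divergences, so we also ask

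*Q2: Does the training objective of any existing generator control this cost?*

**Contributions** First, we decompose the excess risk exactly for small attacks (Theorem 1). The generator enters only through the error of its score $\nabla\log q$ in the direction of the attack. The worst case over tasks is the Fisher divergence, with the exact constant, for every sufficiently regular pair of distributions (Theorem 2). This answers *Q1*.

Second, we bound the cost at every attack strength by the low-noise part of the denoising score matching objective (Theorem 3). The prefactor is optimal within a factor of 8.

Finally, we bound the excess robust classification error directly by the training losses of a diffusion sampler (Proposition 2). These last two results answer *Q2*.

## 2 Adversarial Training

Let $P$ and $Q$ be the laws of the real and generated inputs on $\mathbb R^d$. Throughout, $P\ll Q$ and $r=dP/dQ$. A *task* is a conditional law $\eta_y(x)$ on finitely many labels. Pseudolabels are drawn from a teacher $\widehat\eta$. The real and generated joint laws are $\mathbb P=P\otimes\eta$ and $\mathbb Q=Q\otimes\widehat\eta$.

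Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and closed balls $B_\epsilon(x)$. A *model* is any Borel map $f$ from $\mathbb R^d$ to the probability simplex. Its adversarial cross-entropy risk is
$$R_{\mathbb P}(f)=\mathbb E_{\mathbb P}[-\log \underline f_Y(X)],\qquad \underline f_y(x)=\inf_{x'\in B_\epsilon(x)}f_y(x').$$
Such infima are universally measurable. Training on unlimited generated data returns a minimizer $f$ of $R_{\mathbb Q}$, and we study
$$\mathcal E(f)=R_{\mathbb P}(f)-\inf_gR_{\mathbb P}(g).$$
When $\widehat\eta=\eta$, this is the generator cost.

We write $D(a,b)=a\log(a/b)-a+b$, with $D(0,b)=b$ and $D(a,0)=\infty$ for $a>0$. The vector $N$ is standard Gaussian, and $\Phi$ is the normal distribution function.

## 3 Related Literature

Earlier guarantees on generator quality use global distances or sufficient conditions. Besides the MMD bound of Xing et al. (2022), Sehwag et al. (2022) bound the change in the average distance to an adversarial example by a conditional Wasserstein distance. Their bound does not need $P\ll Q$. Gowal et al. (2021) show that coverage suffices at infinite capacity when labels are deterministic and do not conflict within attack balls. We allow noisy and conflicting labels, where coverage no longer suffices, and identify the cost itself.

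Unrestricted adversarial training has mostly been studied for one fixed distribution. Frank and Niles-Weed (2024) prove the minimax theorem that we use. The closest precursor of Theorem 1 is García Trillos and Murray (2022), whose evolution equation for the optimal 0–1 decision boundary contains a density-gradient term and a curvature term. Bungert and Stinson (2024) obtain the first-order limit of the risk, and Morris et al. (2026) bound the distance to the Bayes classifier. Our expansion compares two training distributions, is of second order, and assumes no regularity of the minimizers.

Score matching is due to Hyvärinen (2005), and its denoising form to Vincent (2011). The proof of Proposition 1 localizes the optimality condition for log-optimal portfolios (Bell and Cover, 1980). The proof of Theorem 3 applies median smoothing (Cohen et al., 2019; Chiang et al., 2020) to the density ratio.

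## 4 Main Result

All proofs are in Section 5.

### 4.1 Exact Decomposition of the Excess Risk

**Assumption 1.**

*A1. $P$ and $Q$ have positive $C^1$ densities $p$ and $q$. Put $\varphi=\log(p/q)$ and $s=\nabla\log p-\nabla\log q$. For some $c>0$, the function $M(x)=\sup_{B_c(x)}\|s\|_*$ satisfies $\mathbb E_Pe^{cM}<\infty$.*

*A2. The labels are $\pm1$, and $m=\log(\eta_+/\eta_-)$ is $C^1$ with bounded gradient. For almost every $x$, $\langle\nabla m(x),z\rangle$ has a unique maximizer $\nu(x)$ over $\|z\|\le1$.*

*A3. The teacher has logit $m+\epsilon h_\epsilon$, where the Borel functions $h_\epsilon$ are uniformly bounded and converge pointwise to $h$ as $\epsilon\to0$.*

A1 covers any two finite mixtures of nondegenerate Gaussians. For the $\mathcal L_2$ attack, uniqueness in A2 means that $\nabla m\neq0$ almost everywhere. A3 is the scale at which the two costs are comparable.

**Theorem 1.** *Under A1 to A3, let $v=\eta_+\eta_-$. As $\epsilon\to0$, any minimizers $f$ of $R_{\mathbb Q}$ satisfy*
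$$\mathcal E(f)=\underbrace{\tfrac{\epsilon^2}{2}\,\mathbb E_P[vh^2]}_{\text{label cost}}+\underbrace{2\epsilon^2\,\mathbb E_P[v\langle s,\nu\rangle^2]}_{\text{generator cost}}-\underbrace{2\epsilon^2\,\mathbb E_P[vh\langle s,\nu\rangle]}_{\text{cross term}}+o(\epsilon^2).$$

To leading order, the label cost is the clean excess risk of the teacher. The generator cost is a score matching loss along the attack direction, weighted by the label variance.

The reason is that the attack brings a positive example from $x+\epsilon\nu$ and a negative example from $x-\epsilon\nu$ to the same point $x$. The model resolves this conflict according to their relative frequency. The generator distorts the logarithm of that frequency ratio by about $-2\epsilon\langle s,\nu\rangle$.

**Remark 1.** The three terms sum to $\frac{\epsilon^2}2\mathbb E_P[v(h-2\langle s,\nu\rangle)^2]$. Hence, for bounded $s$, a teacher biased by $h=2\langle s,\nu\rangle$ cancels the generator cost to this order.

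Training on $\alpha\mathbb P+(1-\alpha)\mathbb Q$ replaces $(s,h)$ by $(\lambda s,\lambda h)$, where $\lambda=(1-\alpha)q/(\alpha p+(1-\alpha)q)$. This multiplies the integrand by $\lambda^2$.

### 4.2 The Score of the Generator Matters

To rate a generator without fixing a task, let $\mathcal G_\epsilon(P,Q)$ be the supremum of $\mathcal E(f)$ over all tasks and all minimizers $f$ of $R_{\mathbb Q}$, with $\widehat\eta=\eta$. The tasks may be nonsmooth, have any number of classes, and depend on $\epsilon$.

**Theorem 2.** *Under A1, for every attack norm,*
$$\lim_{\epsilon\to0}\frac{\mathcal G_\epsilon(P,Q)}{\epsilon^2}=\frac12\,\mathbb E_P\|\nabla\log p-\nabla\log q\|_*^2 .$$

Global distances can therefore rank generators in the wrong order, even on a logistic task.

**Example 1.** Take $d=1$, $P=\mathcal N(0,1)$, $m(x)=x$ and $q_n\propto p(x)\exp(n^{-1/2}\sin nx)$. Since $q_n/p\to1$ uniformly, $Q_n\to P$ in KL, in Wasserstein distance, and in every MMD with a bounded kernel. Yet the coefficient of $\epsilon^2$ in Theorem 1 is $2n\,\mathbb E_P[v\cos^2 nX]\to\infty$. For the generator $\mathcal N(b,1)$ it is $2b^2\mathbb E_Pv$. However large $b$ is, this shifted generator beats $Q_n$ once $n$ is large and then $\epsilon$ is small.

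### 4.3 Attacks of Arbitrary Strength

We now drop Assumption 1. Define
$$\Lambda=\inf_u\ \mathbb E_Q\sup_{x'\in B_\epsilon(X)}D\big(r(X),u(x')\big),\qquad L=\mathbb E_P\,\mathrm{KL}\big(\eta(X)\,\|\,\widehat\eta(X)\big),$$
where $u:\mathbb R^d\to[0,\infty)$ is Borel.

**Proposition 1.** *Let $C=\Lambda$ if $\widehat\eta=\eta$, and $C=L+2\sqrt{L\Lambda}+2\Lambda$ otherwise. For every task, norm and $\epsilon$:*

*(i) Every minimizer $f$ of $R_{\mathbb Q}$ has $\mathcal E(f)\le C$.*

*(ii) If $d\mathbb P/d\mathbb Q\le W$ and $R_{\mathbb Q}(f)\le\inf R_{\mathbb Q}+\delta$, then $\mathcal E(f)\le(\sqrt C+\sqrt{W\delta})^2$.*

Here $\delta$ accounts for finite samples, finite capacity and imperfect optimization. The size of the density ratio multiplies only this term.

**Example 2.** Let $P=\sum_j\pi_jP_j$ and $Q=\sum_j\pi_j'P_j$ be finite mixtures with all $\pi_j'>0$. Suppose the supports of the $P_j$ are more than $2\epsilon$ apart. Taking $u=\pi_j/\pi'_j$ within distance $\epsilon$ of the $j$th support gives $\Lambda=0$. Thus wrong cluster weights and spurious clusters have no generator cost. Score matching is known to overlook such errors (Wenliang and Kanagawa, 2020).

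Let $P_t$ and $Q_t$ be the convolutions of $P$ and $Q$ with $\mathcal N(0,tI)$, with densities $p_t$ and $q_t$. When $\mathrm{KL}(P\|Q)<\infty$, put
$$\Delta_\sigma=\mathrm{KL}(P\|Q)-\mathrm{KL}(P_{\sigma^2}\|Q_{\sigma^2}).$$
For laws with finite second moments, the relative de Bruijn identity (Verdú, 2010) gives
$$\Delta_\sigma=\frac12\int_0^{\sigma^2}\mathbb E_{P_t}\|\nabla\log p_t-\nabla\log q_t\|_2^2\,dt .$$
The integrand is the excess denoising score matching loss of $\nabla\log q_t$.

**Theorem 3.** *Consider the $\mathcal L_2$ attack, and assume $\mathrm{KL}(P\|Q)<\infty$. For all $\epsilon,\sigma>0$,*
$$\mathcal G_\epsilon(P,Q)\le\Lambda\le\frac{\Delta_\sigma}{\Phi(-\epsilon/\sigma)} .$$
*In particular, for laws with finite second moments,*
$$\mathcal G_\epsilon(P,Q)\le3.16\int_0^{\epsilon^2}\mathbb E_{P_t}\|\nabla\log p_t-\nabla\log q_t\|_2^2\,dt .$$
*For each $d,\epsilon,\sigma$, a bound $\mathcal G_\epsilon\le c\Delta_\sigma$ valid for all $P,Q$ must have $c\ge1/(8\Phi(-\epsilon/\sigma))$.*

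Any error of the generator that survives Gaussian blurring at scale $\epsilon$ is thus free, in the sense that $\mathrm{KL}(P_{\epsilon^2}\|Q_{\epsilon^2})$ is subtracted from the bound. For the $\mathcal L_\infty$ attack, the upper bounds hold with $\epsilon\sqrt d$ in place of $\epsilon$, by inclusion of balls.

### 4.4 Balancing the Noise Levels of a Diffusion Model

Theorem 3 uses the score of the generator's output law after adding noise. This need not equal the network inside a diffusion sampler, so we also treat the sampler directly.

Let $\Pi(\cdot|V)$ be the law of $X\sim P$ given $V=X+\sigma N$. Suppose the generator first draws a noisy point from a law $\widetilde Q$ and then denoises it with a kernel $\widehat\Pi$. Set
$$\ell_{\rm hi}=\mathrm{KL}(P_{\sigma^2}\|\widetilde Q),\qquad \ell_{\rm lo}=\mathbb E_{V\sim P_{\sigma^2}}\mathrm{KL}\big(\Pi(\cdot|V)\,\|\,\widehat\Pi(\cdot|V)\big).$$
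For a Markov sampler such as DDPM (Ho et al., 2020), the chain rule bounds $\ell_{\rm lo}$ by the excess variational training loss of the steps below $\sigma$, relative to the true reverse transitions. It bounds $\ell_{\rm hi}$ by that of the remaining steps plus the initialization error.

**Proposition 2.** *Consider a binary task, $\widehat\eta=\eta$, and the $\mathcal L_2$ attack. Let $f$ minimize $R_{\mathbb Q}$, and predict $+1$ when $f_+>1/2$. The robust classification error of this rule under $\mathbb P$ exceeds the smallest possible one by at most*
$$4\Big(\sqrt{2\ell_{\rm lo}}+\sqrt{(e^{\epsilon^2/\sigma^2}-1)\,\ell_{\rm hi}}+\ell_{\rm hi}\Big).$$

A total variation argument gives $\sqrt{2(\ell_{\rm lo}+\ell_{\rm hi})}$. For $\sigma\gg\epsilon$ and small $\ell_{\rm hi}$, Proposition 2 reduces the order of the high-noise contribution from $\sqrt{\ell_{\rm hi}}$ to $(\epsilon/\sigma)\sqrt{\ell_{\rm hi}}+\ell_{\rm hi}$.

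## 5 Proofs

### 5.1 Proof of Proposition 1

We may assume $C<\infty$, so $\rho=d\mathbb P/d\mathbb Q=r\eta_Y/\widehat\eta_Y$ exists. Let
$$J(u)=\mathbb E_{\mathbb Q}\sup_{x'\in B_\epsilon(X)}D(\rho,u(x')).$$
We prove both claims with $J(u)$ in place of $C$, and then show that $\inf_uJ(u)\le C$.

**A local mixture.** Fix a model $g$ with $R_{\mathbb P}(g)<\infty$, and put
$$U=\underline g_Y(X)/\underline f_Y(X),\qquad w_u=\inf_{x'\in B_\epsilon(X)}u(x')(U-1).$$
The denominator is positive $\mathbb Q$-almost surely because $R_{\mathbb Q}(f)<\infty$. Also, $R_{\mathbb P}(f)-R_{\mathbb P}(g)=\mathbb E_{\mathbb Q}[\rho\log U]$.

For bounded $u$ and $0<t<1/\sup u$, the mixture $f^t=(1-tu)f+tug$ is a model. At every $x'\in B_\epsilon(X)$,
$$f^t_Y(x')\ge\underline f_Y(X)\big(1+tu(x')(U-1)\big).$$
Comparing $R_{\mathbb Q}(f^t)$ with $R_{\mathbb Q}(f)$ gives
$$\mathbb E_{\mathbb Q}\log(1+tw_u)\le\delta. \tag{1}$$

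**Part (i).** Here $\delta=0$. Divide (1) by $t$ and let $t\downarrow0$. Monotone convergence gives $\mathbb E_{\mathbb Q}w_u\le0$. From $\log z\le z-1$, we have for all $b\ge0$
$$\rho\log U\le b(U-1)+D(\rho,b). \tag{2}$$
If $u$ is unbounded and $J(u)<\infty$, then (2) at $U=1/2$ shows that $\bar u=\sup_{B_\epsilon(X)}u$ is integrable. Since $w_{u\wedge n}\ge-\bar u$ and $w_{u\wedge n}\to w_u$, Fatou's lemma again gives $\mathbb E_{\mathbb Q}w_u\le0$.

By (2), $\rho\log U\le w_u+\sup_{x'}D(\rho,u(x'))$. Integrating and taking the supremum over $g$ gives $\mathcal E(f)\le J(u)$.

**Part (ii).** Replacing $u$ by $u\wedge W$ does not increase $J$. Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $a,b\in[0,tW]$ with $tW<1$,
$$a\log U\le\log(1-b+bU)+\mathrm{kl}(a,b),\qquad \mathrm{kl}(a,b)=\int_b^a\frac{a-z}{z(1-z)}\,dz\le\frac{D(a,b)}{1-tW},$$
where the first inequality is Jensen's. Take $a=t\rho$ and $b=tu(x')$. Then (1) gives $\mathcal E(f)\le\delta/t+J(u)/(1-tW)$. The infimum over $t$ is $(\sqrt{J(u)}+\sqrt{W\delta})^2$.

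**Separating the two costs.** If $\widehat\eta=\eta$, then $\inf_uJ(u)=\Lambda$. Otherwise, fix $u$ with finite $\Lambda_u=\mathbb E_Q\sup_{x'}D(r,u(x'))$. At a point $x$ with $r(x)>0$, put $z=\log(u(x')/r(x))$. Then
$$\widehat\eta_yD\big(\rho(x,y),u(x')\big)=r\big[D(\eta_y,\widehat\eta_y)+\widehat\eta_y(e^z-1-z)+(\widehat\eta_y-\eta_y)z\big].$$

Let $\lambda=\sup_{x'}(e^z-1-z)$, so that $r\lambda=\sup_{x'}D(r,u(x'))$. We have
$$-\lambda-\sqrt{2\lambda}\le z\le\sqrt{2\lambda}.$$
The lower bound follows from $-z=(e^z-1-z)+(1-e^z)$ and $e^z-1-z\ge(1-e^z)^2/2$ for $z\le0$.

Write $L_x=\mathrm{KL}(\eta(x)\|\widehat\eta(x))$. The total variation distance between $\eta(x)$ and $\widehat\eta(x)$ is at most $\min(1,\sqrt{L_x/2})$. Maximizing over $x'$ separately for each $y$ and summing therefore gives at most $r(L_x+2\sqrt{L_x\lambda}+2\lambda)$. Where $r=0$, the sum equals $\sup_{x'}D(r,u(x'))$. By Cauchy–Schwarz, $J(u)\le L+2\sqrt{L\Lambda_u}+2\Lambda_u$. ∎

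### 5.2 Proof of Theorem 1

We use the strong duality and existence theorems of Frank and Niles-Weed (2024), specialized to the logistic loss:

> For every binary Borel law $\mathbb Q$ and every norm, $R_{\mathbb Q}$ has a Borel minimizer. There is also a random attack $X'=X+\epsilon Z$, with $\|Z\|\le1$, such that $\min R_{\mathbb Q}=\inf_g\mathbb E_{\mathbb Q}[-\log g_Y(X')]$.

For any minimizer $f$, the chain $R_{\mathbb Q}(f)\ge\mathbb E_{\mathbb Q}[-\log f_Y(X')]\ge\min R_{\mathbb Q}$ consists of equalities. Hence, almost surely,
$$f_Y(X')=\underline f_Y(X),\qquad f_y(X')=\mathbb Q(Y=y\mid X'). \tag{3}$$
Write $F_y=\underline f_y$. Then $O_f=1-F_+-F_-\ge0$ is the oscillation of $f_+$ on $B_\epsilon(x)$.

**Lemma 1.** *Under A1 to A3, as $\epsilon\to0$:*

*(a) $F_y\to\eta_y$ in $L^1(Q)$.*

*(b) $\epsilon^{-1}\int\chi O_f\,dx\to2\int\chi\|\nabla\eta_+\|_*\,dx$ for every $\chi\in C_c(\mathbb R^d)$.*

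*(c) $YZ+\nu(X)\to0$ in $\mathbb Q$-probability.*

*Proof.* Let $\mathcal H=\mathbb E_{\mathbb Q}[-\log\widehat\eta_Y]$ and $c_0=2\mathbb E_Q\|\nabla\eta_+\|_*$. The gradient of $-\log\eta_y$ is $-y\eta_{-y}\nabla m$, which is bounded and continuous. Moreover, $\mathrm{KL}(\widehat\eta\|\eta)=O(\epsilon^2)$ uniformly in $x$. Taylor expansion and bounded convergence give
$$\begin{aligned}R_{\mathbb Q}(\eta)&=\mathcal H+\epsilon\,\mathbb E_{\mathbb Q}[\eta_{-Y}\|\nabla m\|_*]+o(\epsilon)=\mathcal H+\epsilon c_0+o(\epsilon),\\ \mathbb E_{\mathbb Q}[-\log\eta_Y(X')]&=\mathcal H-\epsilon\,\mathbb E_{\mathbb Q}[\eta_{-Y}\langle\nabla m,YZ\rangle]+o(\epsilon).\end{aligned} \tag{4}$$
Since $f$ is optimal,
$$R_{\mathbb Q}(f)-\mathcal H=\mathbb E_Q\sum_yD(\widehat\eta_y,F_y)+\mathbb E_QO_f\le\epsilon c_0+o(\epsilon). \tag{5}$$
As $D(a,b)\ge(a-b)^2/2$ on $[0,1]^2$, this proves (a). Since $F_+\le f_+\le1-F_-$, we also have $f_+\to\eta_+$ in $L^1_{\rm loc}$.

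By (5), the measures $\epsilon^{-1}O_f\,dx$ are locally bounded. Let $\mu$ be any subsequential vague limit. For $\|z\|\le1$, we have $O_f(x)\ge f_+(x+\epsilon z)-f_+(x-\epsilon z)$. Hence, for $0\le\chi\in C_c^1$,
$$\int\chi\,d\mu\ge\lim\int f_+(x)\frac{\chi(x-\epsilon z)-\chi(x+\epsilon z)}{\epsilon}\,dx=2\int\chi\langle\nabla\eta_+,z\rangle\,dx.$$
Taking a countable dense set of $z$ gives $\mu\ge2\|\nabla\eta_+\|_*\,dx$. Along the subsequence,
$$c_0\le\int q\,d\mu\le\liminf\epsilon^{-1}\mathbb E_QO_f\le c_0.$$
Since $q>0$, this forces $\mu=2\|\nabla\eta_+\|_*\,dx$, which proves (b). With (5), it also shows that $R_{\mathbb Q}(f)=\mathcal H+\epsilon c_0+o(\epsilon)$.

Finally, $\mathbb E_{\mathbb Q}[-\log\eta_Y(X')]\ge R_{\mathbb Q}(f)$ by the choice of $X'$. Thus (4) yields
$$\mathbb E_{\mathbb Q}\big[\eta_{-Y}(\|\nabla m\|_*+\langle\nabla m,YZ\rangle)\big]\to0 .$$
The integrand is nonnegative. Fix $\gamma>0$. By compactness and A2, on $\{\|YZ+\nu\|\ge\gamma\}$ the integrand is at least an almost everywhere positive function of $X$ that does not depend on $\epsilon$. This proves (c). ∎

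**Change of measure.** From now on, $\mathbb E$ is taken under $\mathbb P$, with the same conditional law of $Z$ given $(X,Y)$. Since $d\mathbb P/d\mathbb Q$ is at most a constant times $r$, the limits (a) and (c) hold in $\mathbb P$-probability.

Let $g$ minimize $R_{\mathbb P}$, with attack $X''$ and $G_y=\underline g_y$. Both (3) and Lemma 1 apply to $g$, as the case $q=p$, $h_\epsilon=0$.

Define $T=\varphi(X')-\varphi(X)+\log(\widehat\eta_Y(X)/\eta_Y(X))$. Whenever either side is defined,
$$\mathbb E[e^T\Psi]=\mathbb E_{\mathbb Q}[r(X')\Psi]. \tag{6}$$
For small $\epsilon$, we have $|T|\le\epsilon(M+\text{const})$. In probability,
$$T/\epsilon\to\tau_Y:=Y\big(h\eta_{-Y}-\langle s,\nu\rangle\big).$$
A1 supplies the domination for all limits involving $T$ below. With $\kappa=\tau_+-\tau_-=h-2\langle s,\nu\rangle$,
$$\mathrm{Var}(\tau_Y\mid X)=v\kappa^2,\qquad \mathbb E[\tau_YY\eta_{-Y}\mid X]=v\kappa .$$
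We must show that $\epsilon^{-2}\mathcal E(f)\to\frac12\mathbb E[v\kappa^2]$.

**Upper bound.** Let $U'=g_Y(X')/f_Y(X')$. By (3), $U'\ge G_Y/F_Y$ and $\mathbb E_{\mathbb Q}[U'\mid X']\le1$. For a bounded continuous $b$, put $S=T+\epsilon b(X')$. Then (6) gives $\mathbb E[e^SU']\le\mathbb Ee^S$. Since $\log U'\le e^SU'-1-S$,
$$\mathcal E(f)\le\mathbb E[e^S-1-S]=\tfrac{\epsilon^2}2\,\mathbb E(\tau_Y+b(X))^2+o(\epsilon^2).$$
Letting $b$ approach $-\mathbb E[\tau_Y|X]$ in $L^2(P)$ gives $\limsup\epsilon^{-2}\mathcal E(f)\le\frac12\mathbb E[v\kappa^2]$.

**Lower bound.** By (3) for $g$, we have $\mathbb E[F_Y/G_Y]\le\mathbb E[f_Y(X'')/g_Y(X'')]\le1$. Using $z-1-\log z\ge(z-1)^2/(2\max(1,z)^2)$,
$$\mathcal E(f)\ge\mathbb E\Big[\frac{F_Y}{G_Y}-1-\log\frac{F_Y}{G_Y}\Big]\ge\frac{\epsilon^2}2\,\mathbb E(A^\epsilon_Y)^2,\qquad A_y^\epsilon=\frac{F_y-G_y}{\epsilon\max(F_y,G_y)}. \tag{7}$$
By the upper bound, $A^\epsilon$ is bounded in $L^2(\mathbb P)$. Choose a sequence attaining $\liminf\epsilon^{-2}\mathcal E(f)$ along which $A^\epsilon$ converges weakly to some $A$. By Lemma 1(a), $(F_y-G_y)/\epsilon$ converges weakly to $\eta_yA_y$. Two equations identify $A$. Fix $\psi\in C_c^1$.

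First, test against $\psi(x)/\eta_y(x)$. The limit in Lemma 1(b) is the same for $f$ and $g$, so
$$\mathbb E[\psi(\eta_+A_++\eta_-A_-)]=\lim\epsilon^{-1}\int\psi p\,(O_g-O_f)\,dx=0.$$
Thus $a:=\eta_+A_+=-\eta_-A_-$.

Second, (3) and (6) give
$$\mathbb E[e^T\psi(X')Y(1-F_Y)]=0=\mathbb E[\psi(X'')Y(1-G_Y)].$$
Consequently,
$$\mathbb E\Big[\psi(X) Y\frac{F_Y-G_Y}{\epsilon}\Big]=\mathbb E\Big[\frac{e^T\psi(X')-\psi(X)}{\epsilon}Y(1-F_Y)\Big]-\mathbb E\Big[\frac{\psi(X'')-\psi(X)}{\epsilon}Y(1-G_Y)\Big].$$
By Lemma 1(c), the two quotients on the right tend to $\psi\tau_Y-Y\langle\nabla\psi,\nu\rangle$ and $-Y\langle\nabla\psi,\nu\rangle$. Both $1-F_Y$ and $1-G_Y$ tend to $\eta_{-Y}$. The gradient terms cancel, leaving $\mathbb E[\psi a]=\mathbb E[\psi v\kappa]$.

Hence $a=v\kappa$, and $\mathbb EA_Y^2=\mathbb E[a^2/v]=\mathbb E[v\kappa^2]$. Weak lower semicontinuity of the norm in (7) completes the proof. ∎

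### 5.3 Proof of Theorem 2

Apply Proposition 1 with $u=r$, and write $z=\varphi(x')-\varphi(X)$. By dominated convergence,
$$\mathcal G_\epsilon\le\mathbb E_P\sup_{x'\in B_\epsilon(X)}(e^z-1-z)=\tfrac{\epsilon^2}2\,\mathbb E_P\|s\|_*^2+o(\epsilon^2).$$

For the converse, take $\chi\in C_c^1$ equal to one on an open ball $\Omega$. Consider the binary task with logit $m=t(\chi\varphi+\langle b,x\rangle)$, where $t>0$. The dual norm is differentiable almost everywhere, and its points of differentiability are exactly the vectors with a unique maximizer on the unit ball. By Fubini's theorem, A2 therefore holds for almost every $b$.

On $\Omega$ we have $\langle s+b,\nu\rangle=\|s+b\|_*$, so $\langle s,\nu\rangle\ge\|s\|_*-2\|b\|_*$. Theorem 1 gives
$$\liminf\epsilon^{-2}\mathcal G_\epsilon\ge2\,\mathbb E_P\big[v\,\mathbf 1_\Omega\,(\|s\|_*-2\|b\|_*)_+^2\big].$$
Let $t\to0$, so that $v\to1/4$. Then let $b\to0$ and $\Omega\uparrow\mathbb R^d$. ∎

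### 5.4 Proof of Theorem 3

The first inequality is Proposition 1. For the second, let $\bar r=p_{\sigma^2}/q_{\sigma^2}$. Expanding $D$ shows that
$$\Delta_\sigma=\mathbb E_{X\sim Q,\,N}\,D\big(r(X),\bar r(X+\sigma N)\big).$$
Let $u(x')$ be the smallest median of $\bar r(x'+\sigma N)$. Its sublevel sets are closed, so $u$ is Borel.

Fix $x$ and $x'\in B_\epsilon(x)$. Let $E=\{\bar r\ge u(x')\}$ if $u(x')\ge r(x)$, and $E=\{\bar r\le u(x')\}$ otherwise. This set has mass at least $1/2$ under $\mathcal N(x',\sigma^2I)$. By the Neyman–Pearson lemma, it has mass at least $\Phi(-\epsilon/\sigma)$ under $\mathcal N(x,\sigma^2I)$.

The function $D(r(x),\cdot)$ increases away from $r(x)$, so $D(r(x),\bar r)\ge D(r(x),u(x'))$ on $E$. Therefore
$$\Phi(-\epsilon/\sigma)\sup_{x'\in B_\epsilon(x)}D(r(x),u(x'))\le\mathbb E_N\,D\big(r(x),\bar r(x+\sigma N)\big).$$
Integrating against $Q$ proves the bound. At $\sigma=\epsilon$, note that $1/(2\Phi(-1))<3.16$.

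For sharpness, let $X=Y\epsilon e_1$. Let $Y=\pm1$ be uniform under $\mathbb Q$ and have probabilities $(1\pm a)/2$ under $\mathbb P$. Both attack balls contain the origin, so the constant model $1/2$ minimizes $R_{\mathbb Q}$. Comparison with the constant model $(1\pm a)/2$ gives
$$\mathcal G_\epsilon\ge\mathrm{kl}\big(\tfrac{1+a}2,\tfrac12\big)\ge a^2/2.$$
With $V=X+\sigma N$, we have $r=1+aY$ and $\bar r(V)=1+a\,\mathbb E_{\mathbb Q}[Y|V]$. Using $D(r,\bar r)\le(r-\bar r)^2/\bar r$,
$$\Delta_\sigma\le\frac{a^2}{1-a}\,\mathbb E_{\mathbb Q}(Y-\operatorname{sign}V_1)^2=\frac{4a^2}{1-a}\,\Phi(-\epsilon/\sigma).$$
Let $a\to0$. ∎

### 5.5 Proof of Proposition 2

We may assume both losses are finite. Let $\hat y$ be the thresholded rule, $y'$ any Borel classifier, and $X'$ the attack in (3). Since $X'$ attains the infimum of $f_Y$, the rule $\hat y$ errs somewhere in $B_\epsilon(X)$ exactly when it errs at $X'$.

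Put $\xi=\mathbf 1\{\hat y(X')\ne Y\}-\mathbf 1\{y'(X')\ne Y\}$. By (3), $\mathbb E_{\mathbb Q}[\xi\mid X']\le0$. For bounded $u\ge0$, the difference of the two robust errors is therefore at most
$$\mathbb E_{\mathbb Q}[r(X)\xi]\le\mathbb E_{\mathbb Q}|r(X)-u(X')|. \tag{8}$$

Write $\widetilde Q=kP_{\sigma^2}+\widetilde Q_\perp$, with $\widetilde Q_\perp$ singular. Then
$$\ell_{\rm hi}=\mathbb E_{P_{\sigma^2}}[k-1-\log k]+\widetilde Q_\perp(\mathbb R^d).$$
Let $\bar k$ be $k$ clipped to $[1/2,2]$. Elementary calculus gives
$$|k-\bar k|\le2(k-1-\log k),\qquad(\bar k-1)^2\le4(k-1-\log k). \tag{9}$$
Put $H(x)=\mathbb E\bar k(x+\sigma N)\in[1/2,2]$. Applying $\Pi$ to the measure $\bar kP_{\sigma^2}$ produces $HP$, while applying $\widehat\Pi$ to $\widetilde Q$ produces $Q$. By (9), $\bar k\le2$ and Pinsker's inequality,
$$\mathbb E_Q|rH-1|=|HP-Q|(\mathbb R^d)\le2\ell_{\rm hi}+2\sqrt{2\ell_{\rm lo}}.$$

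For $x'\in B_\epsilon(x)$, the $\chi^2$ divergence between $\mathcal N(x',\sigma^2I)$ and $\mathcal N(x,\sigma^2I)$ is at most $\beta^2=e^{\epsilon^2/\sigma^2}-1$. Cauchy–Schwarz gives $|H(x')-H(x)|^2\le\beta^2\,\mathbb E(\bar k(x+\sigma N)-1)^2$. By (9),
$$\mathbb E_P\sup_{x'\in B_\epsilon(X)}|H(x')-H(X)|\le2\beta\sqrt{\ell_{\rm hi}}.$$
Take $u=1/H$ in (8). The result follows from the last two displays and
$$|r(X)-1/H(X')|\le2r(X)|H(X')-H(X)|+2|r(X)H(X)-1|.\qquad∎$$

## 6 Conclusion

For unrestricted models, the generator cost of adversarial training is a score matching loss. It equals a directional Fisher divergence to leading order in the attack strength, and it is controlled by the low-noise denoising loss at every strength. This gives a mechanism by which a diffusion model can outperform a generator with a better global fit, although we have not tested it on images.

The results concern population risks and require the generator to cover the data. They do not apply to linear models, whose parameters are shared across distant regions. Finite samples and finite capacity enter only through $\delta$ in Proposition 1.
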